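# When Temperature Scaling Is Exact: Tilted Elliptical Data and Two Tail Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Refinement-based early stopping ranks checkpoints by their loss after temperature scaling. This loss equals the refinement error only if some temperature calibrates the checkpoint. Berta et al. (2025a) showed that such a temperature exists for every linear classifier on symmetric Gaussian data. We ask which data distributions have this property.

For two classes with a logistic posterior, we prove that Platt scaling calibrates every linear classifier if and only if the classes are opposite exponential tilts of one elliptical distribution. Temperature scaling corresponds to the centered and balanced case. No moment or density is assumed. The logistic assumption can be replaced by a tail condition, and we determine which one: tails lighter than every $e^{-\lambda|x|}$ for temperature scaling, and lighter than every $e^{-\lambda|x|^{3/2}}$ for Platt scaling. Both conditions are sharp. At each threshold we construct data for which every linear score follows a logistic model while the full feature vector does not. With three or more distinct classes, only Gaussians with a common covariance remain.

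It follows that on light-tailed binary data with overlapping classes, either the estimator is biased at almost every linear classifier, or population accuracy already selects a checkpoint with optimal refinement.

## 1 Introduction

The risk of a probabilistic classifier under a proper loss is the sum of a calibration error and a refinement error (Bröcker, 2009). Berta et al. (2025a) identified the refinement error with the smallest risk that post-processing can reach. They proposed to stop training where this quantity is smallest, and to estimate it by restricting the post-processing to temperature scaling (TS).

The restriction costs nothing when TS contains the optimal recalibration map. Their Proposition 6.2 shows that it does in the model $X\mid Y\sim\mathcal N(Y\mu,\Sigma)$, whatever the direction of the weight vector. This uniformity is what early stopping needs, because training visits weight vectors that are neither optimal nor known in advance. A logistic posterior alone only says that the optimal direction can be calibrated. We therefore ask:

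> For which data distributions does rescaling the logits calibrate every linear classifier?

In Section 3 we define this property, which we call exactness.

In Section 4 we treat two classes. The answer is an infinite-dimensional family, which contains bounded features as well as features without a mean. Other solutions exist only when the posterior is not logistic and the tails reach a threshold. The critical exponent is $1$ for TS and $3/2$ once an intercept is fitted.

In Section 5 we show that a third class reduces the family to the Gaussian model, with no assumption on the tails or the posterior.

In Section 6 we return to early stopping. For light tails and overlapping classes, exactness holds for all linear classifiers or for almost none. In the first case, all proper losses agree on the best checkpoint.

## 2 Related work

**Generative justifications of scaling.** Logistic recalibration (Platt, 1999; Guo et al., 2017) is commonly motivated by Gaussian scores with equal variances (Kull et al., 2017). Berta et al. (2025a, 2025b) derive recalibration maps from Gaussian features. Cumani (2019, 2021) shows that normal variance-mean mixtures with tied parameters also support affine calibration of a score. This anticipates an important subfamily of our sufficient condition. Li and Sur (2025) obtain exact Platt scaling for Gaussian covariates and a probit link. These works give sufficient conditions, whereas our main results are converses. Mattei and Loureiro (2026) characterize TS among recalibration maps, which is a different question.

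**Logistic models under projection.** Omitting covariates generally destroys a logistic model. Reyero Lobo et al. (2024) prove an impossibility result of this kind for missing data. Muller et al. (2025) show that with Gaussian inputs the probit model is preserved, and the logistic model approximately so. For linear regression, linearity of conditional expectations in all directions characterizes elliptical laws (Hardin, 1982; Eaton, 1986). Theorem 4.3 is a logistic counterpart of that result. We know of no earlier one.

**Techniques.** Following chords through two fixed points is a standard device for point X-rays (Falconer, 1983) and the equichordal problem (Rychlik, 1997). We combine it with the resonance obstruction familiar from Poincaré–Dulac normal forms, and with a subharmonicity argument going back to Hartogs. Our counterexamples use the saddlepoint method of Daniels (1954). Comparing forecasters through the order of Blackwell (1953) is due to DeGroot and Fienberg (1983).

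## 3 Exact recalibration

**Notation.** Throughout, $X\in\mathbb R^d$ with $d\ge2$, and $X$ is not concentrated on an affine hyperplane. In the binary case, $Y\in\{\pm1\}$ has class probabilities $\pi_\pm>0$ and class-conditional laws $P_+\ne P_-$. The sigmoid is $\sigma$. We write $\langle v,w\rangle_\Sigma=v^\top\Sigma w$, with norm $\|\cdot\|_\Sigma$. The product $\theta\cdot x$ is extended bilinearly to $\mathbb C^d$. The posterior is *logistic* if $\mathbb P(Y=1\mid X)=\sigma(w^*\cdot X+b^*)$ for some $w^*,b^*$.

**Definition 3.1.** A vector $w\neq0$ is *Platt-exact* if there are $s(w),b(w)\in\mathbb R$ with
$$\mathbb P(Y=1\mid w\cdot X)=\sigma\big(s(w)\,w\cdot X+b(w)\big)\quad\text{a.s.}$$
It is *TS-exact* if moreover $b(w)=0$.

A negative $s(w)$ only means that $w$ has the wrong sign.

Let $\operatorname{Risk}(w)$ and $\mathcal R_\ell(w)$ be the risk and refinement error of $x\mapsto\sigma(w\cdot x)$ under a proper loss $\ell$. By the variational theorem of Berta et al. (2025a), $\mathcal R_\ell(w)$ is the minimal risk over measurable recalibration maps. For the logloss, the conditional probability is the unique minimizer. Hence the population *TS-refinement* satisfies
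$$\inf_{s\in\mathbb R}\operatorname{Risk}(sw)\ \ge\ \mathcal R_\ell(w),\tag{1}$$
and for the logloss some $s$ attains the right-hand side if and only if $w$ is TS-exact.

## 4 Exactness with two classes

### 4.1 The tilted elliptical data model

A law is *elliptical*, with center $x_0$ and shape $\Sigma\succ0$, if it is the law of $x_0+\Sigma^{1/2}Z$ for an orthogonally invariant $Z$.

**Definition 4.1.** The data are *tilted elliptical* if
$$P_\pm(dx)\ \propto\ e^{\pm a\cdot x}\,\nu(dx)$$
for an elliptical law $\nu$ and some $a\ne0$. We then set $w^*=2a$. The data are *centered* if $x_0=0$ and *balanced* if $\pi_+=\pi_-$.

The elliptical law $\nu$ is the normalized geometric mean of the two classes. The classes themselves are usually skewed. One example is a pair of von Mises–Fisher laws with opposite parameters. Another is $X=YV\mu+\sqrt V\,\Sigma^{1/2}N$, where $N$ is standard normal, $V>0$ has any law, and $Y,V,N$ are independent. The Gaussian model is the case $V=1$.

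**Proposition 4.2.** *For tilted elliptical data every $w$ is Platt-exact, with*
$$s(w)=\frac{\langle w,w^*\rangle_\Sigma}{\|w\|_\Sigma^2},\qquad b(w)=\log\frac{\pi_+}{\pi_-}-s(w)\,w\cdot x_0 .$$
*Every $w$ is TS-exact if and only if the data are centered and balanced.*

The Gaussian formula for the optimal temperature thus holds in the whole family. Our first main result is the converse. Proofs are in Appendices A and B.

**Theorem 4.3.** *Suppose that the posterior is logistic. If every $w$ is Platt-exact, then the data are tilted elliptical.*

### 4.2 Two tail thresholds

If every linear score follows a logistic model, the Cramér–Wold theorem suggests that the full posterior should be logistic too. Whether this is true depends on the tails. Consider the condition
$$(\mathrm T_\alpha)\qquad \mathbb E\,e^{\lambda|X|^\alpha}<\infty\quad\text{for every }\lambda>0 .$$

**Theorem 4.4.** *Make no assumption on the posterior.*

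*(a) Under $(\mathrm T_1)$, every $w$ is TS-exact if and only if the data are tilted elliptical, centered and balanced.*

*(b) Under $(\mathrm T_{3/2})$, every $w$ is Platt-exact if and only if the data are tilted elliptical.*

Both parts cover bounded and sub-Gaussian features. In neither can "every $\lambda$" be weakened to "some $\lambda$".

**Theorem 4.5.** *Let $d\ge2$ and $\lambda>0$. Each of the following holds for some balanced problem with positive continuous class densities and a posterior that is not logistic.*

*(a) $\mathbb E\,e^{\lambda|X|}<\infty$ and every $w$ is TS-exact.*

*(b) $\mathbb E\,e^{\lambda|X|^{3/2}}<\infty$ and every $w$ is Platt-exact.*

Proofs are in Appendices C and D.

**Remark 4.6.** The exponent $3/2$ has an algebraic origin. Platt-exactness is a functional equation for the two cumulant generating functions, and its lowest-degree non-elliptical solution is cubic. Cubic growth of a cumulant generating function corresponds to tails $e^{-|x|^{3/2}}$.

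## 5 Exactness with three or more classes

Now let $Y\in\{1,\dots,k\}$, with positive class probabilities and class-conditional laws $P_1,\dots,P_k$. For $W\in\mathbb R^{k\times d}$, let $\bar z$ be the logit vector $WX$ minus the average of its entries. We call $W$ *exact* if matrix scaling calibrates it, that is, if
$$\mathbb P\big(Y=\cdot\mid \operatorname{softmax}(WX)\big)=\operatorname{softmax}(A\bar z+b)\quad\text{a.s.}$$
for some $A,b$. For $k=2$ this is Platt-exactness.

**Theorem 5.1.** *Suppose that at least three of the $P_j$ are distinct. Every $W$ is exact if and only if $P_j=\mathcal N(\mu_j,\Sigma)$ for all $j$, with a common $\Sigma$.*

Each pair of classes gives the cumulant generating function a center of symmetry, and two different centers force it to be quadratic. The proof is in Appendix E.

## 6 Consequences for early stopping

Asking for exactness at every weight vector may look much stronger than asking for it in the region that training explores. For light tails the two demands are the same. Say that the classes *overlap* if $w\cdot(X_i-X_j)$ takes both signs with positive probability, for all $w\ne0$, all $i\ne j$, and independent $X_i\sim P_i$, $X_j\sim P_j$.

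**Proposition 6.1.** *Assume $(\mathrm T_1)$, overlapping classes, and $d\ge k\ge2$. Either every $W$ is exact, or the exact $W$ form a Lebesgue-null set. For $k=2$ the same holds for TS-exactness.*

In the exact case, the "expertise level" $a_w=\langle w,w^*\rangle_\Sigma/\|w\|_\Sigma$ of Berta et al. (2025a) still orders the classifiers.

**Proposition 6.2.** *For tilted elliptical data, $a_w\ge a_{w'}\ge0$ implies $\mathcal R_\ell(w)\le\mathcal R_\ell(w')$ for every proper loss. For centered and balanced data, the error rate, with ties broken at random, is strictly decreasing in $a_w$ and equals $1/2$ at $a_w=0$.*

**Corollary 6.3.** *For two overlapping classes satisfying $(\mathrm T_1)$, exactly one of the following holds.*

1. *For the logloss, inequality (1) is strict for almost every $w$.*
2. *The data are tilted elliptical, centered and balanced. In this case, among finitely many linear checkpoints with error rate at most $1/2$, a most accurate one minimizes the refinement error for every proper loss.*

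Proofs are in Appendix F.

## 7 Conclusion

We have characterized the data on which scaling recovers the refinement error of every linear classifier, under a logistic posterior, under sharp tail conditions, or with at least three distinct classes. In the setting of Corollary 6.3, any population-level advantage of TS-refinement over accuracy must come from data on which TS-refinement is biased.

These are statements about exact identities at the population level. A positive bias may be small and need not change the selected epoch, and TS-refinement may be less noisy than accuracy on a finite validation set. We leave open a quantitative version of Theorem 4.3 and the classification of all binary solutions with heavier tails.

## Appendix A. Laplace transforms and chords

We use the following standard facts about a law that is not concentrated on a hyperplane. Its cumulant generating function is lower semicontinuous, strictly convex on its domain, and continuous on segments in that domain. Its Hessian is positive definite in the interior of the domain. The Laplace transform is holomorphic on the tube over this interior, and its values on a nonempty open subset determine the law.

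Platt-exactness and Definition 4.1 are invariant under invertible affine changes of $X$. TS-exactness is invariant under linear ones.

### A.1 The functional equation

Let $M_\pm(\theta)=\int e^{\theta\cdot x}dP_\pm\in(0,\infty]$. For independent $X_\pm\sim P_\pm$, put $\Delta=X_--X_+$ and
$$H(\theta)=\mathbb E\,e^{\theta\cdot\Delta}=M_+(-\theta)M_-(\theta).$$
Call a subspace $V$ *exact with coefficient* $v\in V$ if the projection of $P_+$ on $V$ is proportional to $e^{v\cdot x}$ times that of $P_-$. By Bayes' rule, $w$ is Platt-exact if and only if $\mathbb Rw$ is exact. In that case $v=s(w)w$ and $b(w)=\log(\pi_+/\pi_-)-\log M_-(v)$.

Exactness gives $M_-(v)<\infty$ and, for $\theta\in V$,
$$M_+(\theta)=M_-(\theta+v)/M_-(v),\tag{2}$$
$$H(\theta)=H(v-\theta).\tag{3}$$
Conversely, (2) with finite values near the origin of $V$ implies exactness.

Suppose that every line is exact. The two laws of $w\cdot X$ are then equivalent and are not point masses, so $w\cdot\Delta$ takes both signs. Thus $H$ is strictly convex on its domain and tends to infinity along every ray, so its sublevel sets are compact. By (3),
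$$v/2\ \text{ is the unique minimizer of $H$ on an exact subspace }V.\tag{4}$$

### A.2 The chord map

Suppose that $a=e_1$ and $s(w)=2w_1/|w|^2$. Define
$$T(a+tw)=-a+(t+s(w))w\qquad(t\ne0).$$
Identify a plane containing $a$ with $\mathbb C$, so that $a=1$. For $w=e^{i\phi}$ we have $s(w)w=1+\omega$ with $\omega=e^{2i\phi}$. Therefore
$$Tz=z-1+\omega=\omega\bar z,\qquad \omega=\frac{z-1}{\bar z-1}.\tag{5}$$
In particular, $T$ preserves the norm. On the circle $|z|=\rho\notin\{0,1\}$ it is the Möbius map
$$T_\rho z=\frac{\rho^2(z-1)}{\rho^2-z},\qquad \frac{T_\rho z-\rho}{T_\rho z+\rho}=\kappa(\rho)\,\frac{z-\rho}{z+\rho},\qquad\kappa(\rho)=\frac{\rho+1}{\rho-1}.\tag{6}$$

### A.3 Proof of Proposition 4.2

First take $x_0=0$ and $\Sigma=I$. The reflection across $\mathbb Rw$ preserves $\nu$ and $w\cdot x$, and maps $a$ to $s(w)w-a$. For measurable $\varphi\ge0$ it follows that
$$\int\varphi(w\cdot x)\,e^{a\cdot x}d\nu=\int\varphi(w\cdot x)\,e^{s(w)w\cdot x}e^{-a\cdot x}d\nu .$$
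The two tilts have the same normalizing constant, so the likelihood ratio of the score is $e^{s(w)w\cdot x}$. An affine change of variables gives the general formulas.

If $b\equiv0$, choosing $w$ with $s(w)=0$ gives $\pi_+=\pi_-$, and then $x_0=0$. The converse is immediate. ∎

## Appendix B. Proof of Theorem 4.3

Put $a=w^*/2\ne0$. Then $P_\pm\propto e^{\pm a\cdot x}\nu$ for a probability measure $\nu$. Let $K$ be its cumulant generating function. By (2), for all real $t$,
$$K(a+tw)=K\big(-a+(t+s(w))w\big)+c(w),\tag{7}$$
where $c(w)$ is finite, $s(a)=2$ and $c(a)=0$.

In Steps 1–3 we restrict $K$ to a plane containing $a$, with coordinates $(x,y)$ in which $a=(1,0)$.

**Step 1: a convex body.** Let $J(\theta)=K(\theta)+K(-\theta)=J(a)+\log H(a-\theta)$. The set $B=\{J\le J(a)\}$ is compact, convex and symmetric about $0$. By (3), $J$ is symmetric along $a+\mathbb Rw$ about the point $a-s(w)w/2$. By strict convexity, this line meets $B$ exactly in the chord $[a,a-s(w)w]$. Since $J$ is even, it is also symmetric along each chord from $-a$.

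Some $w$ off the horizontal axis has $s(w)\neq0$. Otherwise the planar projections of $P_\pm$ would have the same characteristic function, contradicting $s(a)=2$. Thus $B$ contains a parallelogram with diagonal $[-a,a]$, and the open diagonal lies in $\operatorname{int}B$.

If a chord from $a$ meets $\operatorname{int}B$, its midpoint is an interior point and a nondegenerate minimum of $J$ along the chord. By the implicit function theorem, $s$ is real analytic at such directions. So is $c$, by taking $t=-s/2$ in (7).

In particular, $m\mapsto-a+s(1,m)\,(1,m)$ is a smooth curve in $B$ that passes through $a$ at $m=0$, transversally to the axis. Hence $B$ has a unique supporting line at $a$. After a shear fixing the axis, this line is vertical. Then $B\subset\{|x|\le1\}$, and every nonvertical line through $\pm a$ meets $\operatorname{int}B$.

**Step 2: $B$ is an ellipse.** Let $B_\delta=\{J\le J((1-\delta)a)\}$. As $\delta\downarrow0$, the interiors of these convex sets exhaust $\operatorname{int}B$. We use the following observation.

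$(*)$ *If distinct $p_\delta,q_\delta\in\partial B_\delta$ converge to $p\in\partial B$, and $B$ has a unique supporting line at $p$, then the lines $p_\delta q_\delta$ converge to that line.*

Indeed, any other limiting line contains an interior point of $B$. Along a subsequence, the line $p_\delta q_\delta$ would then contain an interior point of $B_\delta$ outside $[p_\delta,q_\delta]$. By convexity, one of $p_\delta,q_\delta$ would be interior too.

Let $y=h(x)>0$, $|x|<1$, be the upper boundary of $B$. Fix a point $p=(x,y)$ of it at which $h$ is differentiable. By the symmetry of $J$ on the chords from $\pm a$ to $p$, there are $\alpha,\beta>0$, tending to $0$ with $\delta$, such that $\partial B_\delta$ contains
$$a+\alpha(p-a),\quad p+\alpha(a-p),\quad -a+\beta(p+a),\quad p-\beta(a+p).$$
Apply $(*)$ at $a$ to the first point and $(1-\delta)a$. Their difference $(\delta-\alpha(1-x),\alpha y)$ becomes vertical, so $\alpha\sim\delta/(1-x)$. Likewise $\beta\sim\delta/(1+x)$.

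Now apply $(*)$ at $p$ to the second and fourth points. The tangent at $p$ has direction
$$\frac{a-p}{1-x}+\frac{a+p}{1+x}=\Big(2,\ \frac{-2xy}{1-x^2}\Big).$$
Thus $h'=-xh/(1-x^2)$ almost everywhere. Since $h$ is locally Lipschitz, $h=C\sqrt{1-x^2}$. After rescaling $y$, the body $B$ is the unit disc and $s(w)=2w_1/|w|^2$.

**Step 3: removing the intercept.** Write $c(m)$ for $c(1,m)$. On the open disc, (7) reads
$$K(\theta)-K(T\theta)=c(m),\qquad m=y/(x-1).$$
Since $\theta-T\theta=2(m^2,-m)/(1+m^2)$, we can subtract a linear function from $K$ so that $c(m)=O(m^3)$. We claim that then $c\equiv0$. Suppose instead that $c(m)=c_nm^n+O(m^{n+1})$ with $n\ge3$ and $c_n\neq0$.

Set
$$\theta(\rho,\tau)=\rho\,\frac{(1-\tau^2,\,2\tau)}{1+\tau^2},\qquad m(\rho,\tau)=\frac{2\rho\tau}{\rho-1-(\rho+1)\tau^2},\qquad G(\rho,\tau)=e^{K(\theta(\rho,\tau))}.$$
By (6), $T\theta(\rho,\tau)=\theta(\rho,\kappa(\rho)\tau)$. So for $0<\rho<1$ and real $\tau$,
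$$G(\rho,\tau)=e^{c(m(\rho,\tau))}\,G(\rho,\kappa(\rho)\tau).\tag{8}$$
The Laplace transform $e^K$ is holomorphic on the tube over the open disc. Both sides of (8) are therefore holomorphic, and equal, near $\{|\operatorname{Re}\rho|<1\}\times\{0\}$.

This strip contains $\rho_0=-i\cot(\pi/n)\ne0$, where $\kappa_0:=\kappa(\rho_0)=e^{2\pi i/n}$. Near $(\rho_0,0)$, divide (8) by the largest power of $\rho-\rho_0$ that divides $G$, and put $\rho=\rho_0$. We obtain a nonzero holomorphic germ with
$$G_0(\tau)=e^{c(m(\rho_0,\tau))}G_0(\kappa_0\tau).$$
Iterating $n$ times gives $\sum_{j=0}^{n-1}c(m(\rho_0,\kappa_0^j\tau))=0$ near $\tau=0$. But the coefficient of $\tau^n$ in this sum is $nc_n\big(2\rho_0/(\rho_0-1)\big)^n\ne0$. This proves the claim.

Hence $K=K\circ T$ on the open disc. Since $|\kappa(\rho)|>1$ for $0<\rho<1$, every orbit on the circle of radius $\rho$ converges to $(-\rho,0)$, except that of $(\rho,0)$. By continuity, $K$ is radial on the disc. The planar projection of $\nu$ is therefore elliptical.

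**Step 4: all dimensions.** Every vector lies in a plane containing $a$. By convexity, $K$ is thus finite near $0\in\mathbb R^d$. Change variables so that $\nu$ has mean zero and identity covariance. Each elliptical planar projection is then rotation invariant. It follows that $K(\theta)=K(|\theta|a/|a|)$ for all $\theta$, so $\nu$ is orthogonally invariant. ∎

## Appendix C. Proof of Theorem 4.4

Assume $(\mathrm T_1)$ and that every $w$ is Platt-exact. By Proposition 4.2 and Theorem 4.3, it suffices to show that the posterior is logistic under the hypotheses of (a) or (b). The functions $M_\pm$ and $H$ are now entire.

### C.1 The temperature

**Lemma C.1.** *In suitable linear coordinates, $s(w)=2w_1/|w|^2$.*

*Proof.* By (4) and the implicit function theorem, $s$ is real analytic on $\mathbb R^d\setminus\{0\}$. Let $\mu=-\mathbb E\Delta$. Integrating the second derivative of $t\mapsto\log H(tw)$ from $0$ to $s(w)/2$ gives
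$$\mu\cdot w=s(w)Q(w),\qquad Q(w)=\tfrac12\int_0^1w^\top\nabla^2\log H\big(rs(w)w/2\big)\,w\,dr>0 .$$
The function $Q$ is real analytic off the origin and homogeneous of degree two. Also $\mu\ne0$, since $s\equiv0$ would give $P_+=P_-$.

It remains to show that $Q$ is a quadratic form. By the parallelogram law and continuity, it is enough to do so on each plane not contained in $\mu^\perp$.

Take coordinates on such a plane with $\mu\cdot w=w_1$, and set $h(m,t)=H(t,tm)$. This function is entire on $\mathbb C^2$, and $\partial_th(m,0)=-1$. Consider its symmetries and its periods:
$$Z=\{(m,s):h(m,s-t)=h(m,t)\ \ \forall t\},\qquad \Pi=\Big\{(m,p):\frac{h(m,t+p)-h(m,t)}p=0\ \ \forall t\Big\},$$
where the quotient means $\partial_th$ at $p=0$.

Both are closed analytic subsets of $\mathbb C^2$ that miss $\mathbb C\times\{0\}$. In particular, their fibers over each $m$ are discrete. Let $Z',\Pi'$ be these sets with their isolated points removed. They are closed, and near each of their points they are the zero set of a Weierstrass polynomial in the second variable.

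*Only countably many real $m$ admit a period.* For real $m$, the function $h(m,t)=\mathbb E\,e^{t(\Delta_1+m\Delta_2)}$ is convex and nonconstant on $\mathbb R$. A period $p$ gives $h(m,t)\le h(m,t+j\operatorname{Re}p)$ for all real $t$ and integers $j$. If $\operatorname{Re}p\ne0$, the function would be bounded on $\mathbb R$, which is impossible. So $p$ is imaginary, and $\Delta_1+m\Delta_2\in(2\pi/|p|)\mathbb Z$ almost surely.

If this occurs for two values of $m$, then $(\Delta_1,\Delta_2)$ is discrete and has two linearly independent atoms $u,v$. Every such $m$ then satisfies $(ju-lv)\cdot(1,m)=0$ for some integers $(j,l)\ne(0,0)$. This leaves countably many $m$.

*The set $\Pi$ is countable.* Define
$$\psi(m)=\max\{-\log|p|:(m,p)\in\Pi'\},\qquad\max\emptyset=-\infty.$$
It is upper semicontinuous because $\Pi'$ is closed and misses $p=0$. Suppose the maximum at $m_0$ is attained at $p_0$. The average of $-\log|p|$ over the roots of the Weierstrass polynomial at $(m_0,p_0)$ is harmonic in $m$, is at most $\psi$, and equals $\psi$ at $m_0$. So $\psi$ has the local submean property.

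A subharmonic function on $\mathbb C$ that equals $-\infty$ on a subset of $\mathbb R$ of positive length is identically $-\infty$ (Ransford, 1995, Chapter 3). Thus $\Pi'=\emptyset$, and $\Pi$ is countable.

*Conclusion.* Two distinct points in one fiber of $Z'$ would persist in all nearby fibers. Their differences would give uncountably many points of $\Pi$. So $Z'$ is the graph of a zero-free function $\tilde s$ on an open set $U\subset\mathbb C$. This function is holomorphic, being locally the average of the roots of a Weierstrass polynomial. By (3), $U\supset\mathbb R$ and $\tilde s(m)=s(1,m)$ there. Since $Z'$ is closed, $|\tilde s|\to\infty$ at $\partial U$.

Extend $1/\tilde s$ by zero outside $U$. By Radó's theorem, a continuous function that is holomorphic off its zero set is holomorphic, so the extension is entire. On $\mathbb R\setminus\{0\}$ it equals $Q(1,m)=m^2Q(1/m,1)$. Since $Q(\cdot,1)$ is analytic near $0$, the identity theorem shows that the extension is $O(|m|^2)$ at infinity. It is therefore a polynomial of degree at most two. ∎

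### C.2 The intercept

Use the coordinates of Lemma C.1. Let $a=e_1$ and $G_\pm(\theta)=\log M_\pm(\theta\mp a)$. In a plane containing $a$, with the notation of (5), equation (2) becomes
$$G_+(z)-G_-(Tz)=c(\omega),\qquad c(\omega)=-G_-(\omega)=G_+(-\omega)\quad(|\omega|=1).\tag{9}$$
The intercept is $b=\log(\pi_+/\pi_-)+c$.

An entire function of $(x,y)\in\mathbb C^2$, restricted to the real circle $|z|=\rho$, extends holomorphically to $z\in\mathbb C\setminus\{0\}$ through
$$(x,y)=\Big(\frac{z+\rho^2/z}2,\ \frac{z-\rho^2/z}{2i}\Big).\tag{10}$$

**Lemma C.2.** *If $N_\pm$ are entire on $\mathbb C^2$ and $N_+=N_-\circ T$ on the real plane minus $a$, then $N_+=N_-$, and this function is radial.*

*Proof.* Fix $\rho\notin\{0,1\}$, and let $f_\pm$ be the extensions given by (10). Then $f_+=f_-\circ T_\rho$ wherever both sides are defined. Since $T_\rho0=-1$ and $T_\rho\infty=-\rho^2$, the function $f_+$ is bounded near $0$ and $\infty$. So it is constant, and $f_-$ is the same constant. ∎

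*Proof of Theorem 4.4(a).* Here $c$ is constant. Lemma C.2, applied to $e^{G_+-c}$ and $e^{G_-}$, shows that $G_+-G_-$ is constant on every plane containing $a$, and hence on $\mathbb R^d$. Therefore $P_+\propto e^{2a\cdot x}P_-$, and the posterior is logistic. ∎

*Proof of Theorem 4.4(b).* By $(\mathrm T_{3/2})$ and Young's inequality, $\log^+|M_\pm(\theta)|=o(|\theta|^3)$ on $\mathbb C^d$. Together with Jensen's inequality, this gives $G_\pm(\theta)=o(|\theta|^3)$ on $\mathbb R^d$.

By (9) and (10), both $e^{c}$ and $e^{-c}$ extend holomorphically to $\omega\in\mathbb C\setminus\{0\}$, and their product is one. They are positive on the unit circle, so $c$ itself extends holomorphically. The growth bound gives
$$\operatorname{Re}c(\omega)=o(|\omega|^3+|\omega|^{-3})\qquad\text{as }\omega\to0,\infty.$$
Taking Fourier coefficients on circles shows that the Laurent series of $c$ contains only the powers $-2,\dots,2$. Since $c$ is real on the unit circle, we can write there
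$$c(\omega)=c_0+\operatorname{Re}\big(\lambda_1(1-\omega)+\lambda_2(1-\omega)^2\big),\qquad c_0\in\mathbb R,\ \lambda_1,\lambda_2\in\mathbb C .$$

Let $\Gamma_\pm(z)=2|z|^2z\pm(z^2-|z|^2)$. By (5), we have $z-Tz=1-\omega$, $z\,Tz=\omega|z|^2$ and $|Tz|=|z|$. These identities give
$$\Gamma_+(z)-\Gamma_-(Tz)=(1-\omega)^2 .$$
Hence Lemma C.2 applies to the exponentials of
$$G_+-c_0-\operatorname{Re}(\lambda_1z+\lambda_2\Gamma_+)\quad\text{and}\quad G_--\operatorname{Re}(\lambda_1z+\lambda_2\Gamma_-),$$
because the subtracted terms are polynomials in $(x,y)$. The two functions are therefore equal and radial. In particular,
$$G_+(z)-G_+(-z)=2\operatorname{Re}(\lambda_1z)+4|z|^2\operatorname{Re}(\lambda_2z).$$
The left side is $o(|z|^3)$, so $\lambda_2=0$. Thus $G_+-G_-$ is constant on the plane, and we conclude as in (a). ∎

## Appendix D. Proof of Theorem 4.5

We construct holomorphic solutions of (2) and raise them to a high power. Taking powers preserves (2). The next lemma shows that it also produces positive densities.

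**Lemma D.1.** *Let $\Omega\subset\mathbb R^d$ be open and convex, and let $\Phi$ be holomorphic on $\Omega+i\mathbb R^d$ and positive on $\Omega$. Suppose that $K=\log\Phi$ has positive definite Hessian on $\Omega$ and that $\nabla K(\Omega)=\mathbb R^d$. Put*
$$\|\eta\|_\xi^2=\eta^\top\nabla^2K(\xi)\eta,\qquad\varphi_\xi(\eta)=e^{-i\eta\cdot\nabla K(\xi)}\,\Phi(\xi+i\eta)/\Phi(\xi).$$
*Assume that, uniformly in $\xi\in\Omega$,*

*(A) $|\varphi_\xi(\eta)|\le(1+c\|\eta\|_\xi^2)^{-1/2}$ for all $\eta$, with $c>0$;*

*(B) $\varphi_\xi(\eta)=1-\frac12\|\eta\|_\xi^2+O(\|\eta\|_\xi^3)$ as $\|\eta\|_\xi\to0$.*

*Then for all large integers $n$, the function $\Phi^n$ is on $\Omega$ the Laplace transform of a positive continuous function.*

*Proof.* For $n>d$ define
$$p(x)=(2\pi)^{-d}\int\Phi(\xi+i\eta)^n\,e^{-(\xi+i\eta)\cdot x}\,d\eta .$$
By (A) and Cauchy's theorem, $p$ is continuous and does not depend on $\xi$. It is real by conjugation symmetry.

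Given $x$, choose $\xi$ with $\nabla K(\xi)=x$. Then $p(x)$ is a positive multiple of
$$\int\varphi_\xi\big((n\nabla^2K(\xi))^{-1/2}\zeta\big)^n\,d\zeta.$$
By (B), the integrand tends to $e^{-|\zeta|^2/2}$ for each $\zeta$, uniformly in $\xi$. By (A), it is dominated by $(1+c|\zeta|^2/(d+1))^{-(d+1)/2}$. So $p>0$ everywhere once $n$ is large.

Finally, for each $\xi\in\Omega$, the function $e^{\xi\cdot x}p(x)$ is the nonnegative Fourier transform of a continuous integrable function. It is therefore integrable, and by Fourier inversion its integral is $\Phi(\xi)^n$. ∎

Rescaling $X$ preserves exactness, so it suffices to obtain the moment bounds for some $\lambda>0$. By Theorem 4.3, an exact example that is not tilted elliptical has a non-logistic posterior.

### D.1 Part (a)

We build a function that solves a time-reversible differential equation along each line through $0$. It is then symmetric along each such line.

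**Construction.** Let $\mathcal D=\{\theta\in\mathbb C^d:|\operatorname{Re}\theta|<4+\frac12|\operatorname{Im}\theta|\}$, which is star-shaped about $0$. Let $u_0=\theta\cdot\theta-2\theta_1$. On $\mathcal D$ we have $|\operatorname{Re}\theta|^2\le32+\frac12|\operatorname{Im}\theta|^2$, which gives $\operatorname{Re}(100-u_0)\ge\frac14(1+|\theta|^2)$. Consider the equation
$$v(\theta)=\varepsilon\,\theta_1\theta_2\int_0^1\frac{(1-t)\,dt}{100-u_0(t\theta)-v(t\theta)}.\tag{11}$$

Work with holomorphic functions on $\mathcal D$ that are real at real points, under the norm $\sup|v|/(1+|\theta|^2)$. On the ball of radius $1/8$, the right side of (11) has norm at most $2\varepsilon$ and Lipschitz constant at most $16\varepsilon$. For small $\varepsilon>0$ it thus has a fixed point $v$. Put $u=u_0+v$.

Each $\theta$ with $|\operatorname{Re}\theta|\le3$ is the center of a ball in $\mathcal D$ of radius comparable to $1+|\theta|$. By Cauchy's estimates, the second and third derivatives of $v$ are $O(\varepsilon)$, uniformly on this tube.

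Let $\Omega=\{\xi\in\mathbb R^d:|\xi|<3,\ u(\xi)<1\}$ and $\Phi=1/(1-u)$. We have $u_0\ge3$ on $|\xi|=3$. So for small $\varepsilon$, the set $\Omega$ is a bounded convex neighborhood of $0$, and $K=\log\Phi$ tends to infinity at its boundary. Hence $\nabla K(\Omega)=\mathbb R^d$.

**Positivity.** Put $r=1-u(\xi)$, $A=\eta\cdot\nabla u(\xi)/r$ and $B=|\eta|^2/r$. Then
$$\|\eta\|_\xi^2=A^2+(2+O(\varepsilon))B,\qquad\frac{1-u(\xi+i\eta)}r=1-iA+(1+O(\varepsilon))B,$$
where the last error term may be complex. For small $\varepsilon$, the last expression has squared modulus at least $1+B+A^2/2\ge1+\|\eta\|_\xi^2/3$. So $\Phi$ is holomorphic on the tube over $\Omega$ and satisfies (A).

Since $r$ is bounded, $|\eta|^3/r=O(B^{3/2})$. One more order of Taylor's formula gives
$$\varphi_\xi(\eta)=\frac{e^{-iA}}{1-iA+\frac12(\|\eta\|_\xi^2-A^2)+O(\|\eta\|_\xi^3)},$$
which implies (B).

As $\Phi(0)=1$, Lemma D.1 gives a probability law $P_-$ with $M_-=\Phi^n$ on $\Omega$. It has a finite exponential moment. Let $P_+$ be its image under $x\mapsto-x$, and take balanced classes.

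**Exactness.** For real $w\ne0$, equation (11) shows that $U(t)=u(tw)$ solves the autonomous equation
$$U''=2|w|^2+\frac{\varepsilon w_1w_2}{100-U}.$$
On the interval $\{t:tw\in\Omega\}$, the function $U$ tends to $1$ at both ends. It thus has an interior minimum, at a point that we call $s/2$. Uniqueness for the differential equation gives $U(s-t)=U(t)$ on this interval.

Hence $M_-(sw)=1$, and $M_+(tw)=M_-(-tw)=M_-((t+s)w)$ for small $t$. This is (2) with zero intercept, so $w$ is TS-exact.

**The example is not tilted elliptical.** Otherwise it would be centered, by Proposition 4.2, and $M_-$ would be a function of $\|\theta-a\|_\Sigma$ with $a\ne0$. Near $0$ we could then write
$$u=q+\alpha q^2+\beta q^3+O(|\theta|^4),\qquad q=-2\theta_1+Q(\theta),$$
with $Q$ a definite quadratic form. The cubic part of $u$ would be $-4\alpha\theta_1Q-8\beta\theta_1^3$. By (11), it is $-\varepsilon\theta_1^2\theta_2/(3\cdot10^4)$. The coefficient of $\theta_1\theta_2^2$ forces $\alpha=0$, and the coefficient of $\theta_1^2\theta_2$ then gives a contradiction. ∎

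### D.2 Part (b)

**A cubic solution.** Let $a=e_1$, $s(w)=2w_1/|w|^2$, and
$$g_\pm(\theta)=\theta_1^3+(\theta_1\mp1)(\theta_2^2+\dots+\theta_d^2).$$
Then $g_\pm(\pm a+tw)=t^3w_1|w|^2\pm3t^2w_1^2+3tw_1\pm1$. Expanding shows that
$$g_+(a+tw)-g_-\big(-a+(t+s(w))w\big)\ \text{ does not depend on }t.\tag{12}$$
To turn these polynomials into cumulant generating functions, we need a radial entire function that dominates them and has the same order of growth.

**A radial function.** Fix $\gamma\in(0,\pi/2)$ with $\cot\gamma<1/8$, and let $\kappa_1=\frac43\sin\gamma>1$. Define
$$F(\theta)=\operatorname{Ai}\big(-e^{2i\gamma/3}\,\theta\cdot\theta\big)\,\operatorname{Ai}\big(-e^{-2i\gamma/3}\,\theta\cdot\theta\big).$$
We use three facts about the Airy function (Olver et al., 2010, §§9.7 and 9.9):

- Its zeros are real and negative.
- $|\operatorname{Ai}(z)|\le C|\exp(-\frac23z^{3/2})|$ for $|\arg z|\le\pi$.
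- $\log\operatorname{Ai}(z)=-\frac23z^{3/2}+O(\log|z|)$ at infinity, in closed sectors avoiding the negative axis.

Write $\theta=\xi+i\eta$ and $\theta\cdot\theta=r^2e^{\pm2i\phi}$ with $r\ge0$ and $0\le\phi\le\pi/2$. The second fact gives
$$\log|F(\theta)|\le C+\tfrac23r^3\big(\sin(3\phi+\gamma)+\sin|3\phi-\gamma|\big)=C+\kappa_1I(\theta),$$
where $I=r^3\cos3\phi$ if $3\phi\le\gamma$, and $I=r^3\cot\gamma\sin3\phi$ otherwise.

We claim that $I(\theta)<|\xi|^3$ whenever $\eta\ne0$. If $r=0$ or $\phi=0$, then $I=(|\xi|^2-|\eta|^2)^{3/2}$ and the claim is clear. Otherwise $I<(r\cos\phi)^3$, for the following reasons:

- For $0<3\phi\le\gamma$, we have $\cos3\phi<\cos^3\phi$.
- For $\gamma<3\phi\le\pi$, we have $\cot\gamma<\frac18\le\cos^3\phi$.
- For $3\phi>\pi$, we have $\sin3\phi<0$.

The claim now follows from $2(r\cos\phi)^2=|\theta\cdot\theta|+\operatorname{Re}(\theta\cdot\theta)\le2|\xi|^2$.

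The function $I$ is continuous and homogeneous of degree three. So for each $\delta>0$ there is $c_\delta>0$ with
$$\log|F(\theta)|\le C+\kappa_1|\xi|^3-c_\delta|\theta|^3\qquad\text{when }|\eta|\ge\delta|\xi|.\tag{13}$$

For small $\delta_0$, the function $F$ has no zeros in the simply connected region $|\eta|<\delta_0(1+|\xi|)$, and it is positive on $\mathbb R^d$. In that region,
$$\log F(\theta)=\kappa_1(\theta\cdot\theta)^{3/2}+O(\log|\theta|)\qquad(|\theta|\to\infty).\tag{14}$$
By Cauchy's estimates, the third derivatives of $\log F$ are bounded on $|\eta|\le\frac12\delta_0(1+|\xi|)$. They also give $\nabla^2\log F(\xi)=\kappa_1\nabla^2|\xi|^3+o(1)$ as $|\xi|\to\infty$.

**Positivity.** Set $\Phi_\pm=F\exp(\Lambda\,\theta\cdot\theta+\varepsilon g_\pm)$, and let $K$ be either logarithm. For all small $\varepsilon>0$ and large $\Lambda$,
$$(1+|\xi|)|\eta|^2\le\|\eta\|_\xi^2\le C_\Lambda(1+|\xi|)|\eta|^2 .$$
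In particular, $\nabla K$ is onto. The bound on the third derivatives of $K$ does not depend on $\varepsilon\le1$ or on $\Lambda$. Taylor's formula therefore gives (B). It also gives a $\delta>0$, independent of $\varepsilon$ and $\Lambda$, such that
$$|\varphi_\xi(\eta)|\le e^{-\|\eta\|_\xi^2/4}\qquad\text{for }|\eta|\le\delta(1+|\xi|).$$

For $|\eta|>\delta(1+|\xi|)$, equations (13) and (14) give
$$\log|\varphi_\xi(\eta)|\le-c_\delta|\theta|^3+C\log(2+|\theta|)+C\varepsilon(1+|\theta|^3)-\Lambda|\eta|^2 .$$
Choose $\varepsilon$ with $C\varepsilon\le c_\delta/2$. Then choose $\Lambda$ so that the last term absorbs $C\log(2+|\theta|)+C\varepsilon$. The right side is at most $-c_\delta|\theta|^3/2\le-c\|\eta\|_\xi^2$ for some $c>0$. This proves (A).

By Lemma D.1, for large $n$ the functions $\Phi_\pm^n$ are Laplace transforms of positive continuous functions $p_\pm$. Let $P_\pm$ have densities proportional to $e^{\pm x_1}p_\pm$, so that
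$$M_\pm(\theta)=\big(\Phi_\pm(\theta\pm a)/\Phi_\pm(\pm a)\big)^n .$$

**Conclusion.** Since $T$ preserves the norm, (12) gives (2) on every line. So every $w$ is Platt-exact, with slope $s(w)$. Since $\log M_\pm(\xi)=O(1+|\xi|^3)$, Chernoff's bound gives $\mathbb P(|X|>t)\le Ce^{-ct^{3/2}}$.

If the data were tilted elliptical, comparing $s(w)$ with Proposition 4.2 would force $\Sigma\propto I$ and $w^*=2e_1$. The ratio $M_+(\theta-a)/M_-(\theta+a)$ would then be constant. But it is proportional to $\exp(-2n\varepsilon\sum_{j\ge2}\theta_j^2)$. ∎

## Appendix E. Proofs for Section 5

Observing $\operatorname{softmax}(WX)$ amounts to observing the projection of $X$ on the span $V$ of the differences of the rows of $W$. Thus $W$ is exact if and only if $V$ is exact for every pair of classes. Every subspace of dimension at most $k-1$ arises in this way.

*Proof of Theorem 5.1.* Projections of Gaussians with a common covariance again have a common covariance. Their log-likelihood ratios are affine, which proves sufficiency.

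Conversely, since $k\ge3$, all lines and planes are exact for every pair. In particular, no $P_j$ is concentrated on a hyperplane.

Fix a pair of distinct laws and call them $P_\pm$. Let $a$ be the global minimizer of $H$, which exists by Appendix A.1. By (4), every plane containing $a$ is exact with coefficient $2a$. These planes cover $\mathbb R^d$, so $P_+$ and $e^{2a\cdot x}P_-/M_-(2a)$ have the same characteristic function. The pair therefore has a logistic posterior. By Theorem 4.3, it is tilted elliptical.

Write $P_j\propto e^{v_j\cdot x}P_1$, and relabel so that $v_1=0$, $v_2$ and $v_3$ are distinct. Let $K$ be the cumulant generating function of $P_1$. For $j=2,3$, the function $\theta\mapsto K(v_j/2+\theta)$ is a linear function plus a function of a norm $\|\theta\|_{\Sigma_j}$.

The domain of $K$ is thus either an ellipsoid or $\mathbb R^d$. It has two centers of symmetry, so it is $\mathbb R^d$. The Hessian of $K$ is even about both centers, so it has the period $p=v_3-v_2\ne0$.

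Choose coordinates with origin $v_2/2$ and $\Sigma_2=I$. The Laplacian of $K$ is then a function $f(|\theta|)$ satisfying $f(|\theta+p|)=f(|\theta|)$. Letting $\theta$ range over the sphere of radius $|p|$ shows that $f$ is constant on $[0,2|p|]$. By analyticity, the Laplacian is constant everywhere.

A smooth radial function with constant Laplacian is quadratic. Hence $P_1$ is Gaussian, and its tilts $P_j$ are Gaussian with the same covariance. ∎

## Appendix F. Proofs for Section 6

*Proof of Proposition 6.1.* Fix a pair of classes. By overlap and $(\mathrm T_1)$, the function $H$ is analytic and coercive, with positive definite Hessian. Hence $v(V)=2\operatorname{argmin}_VH$ is real analytic on each Grassmannian. By (3), it is the only possible coefficient of $V$.

Let $\operatorname{pr}_V$ be the orthogonal projection on $V$. Then $V$ is exact if and only if
$$M_+(\operatorname{pr}_V\theta)\,M_-(v(V))=M_-(\operatorname{pr}_V\theta+v(V))\qquad\text{for all }\theta\in\mathbb R^d .$$
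For each $\theta$, this is an analytic identity on a connected manifold. If the exact $W$ have positive measure, so do the exact subspaces of dimension $k-1$. All subspaces of that dimension are then exact.

We now lower the dimension. Suppose that all subspaces of dimension $r\le d-1$ are exact, and let $\dim U=r-1$. The function $e\mapsto v(U+\mathbb Re)\cdot e$ is continuous and odd on the unit sphere of $U^\perp$, which is connected. So it vanishes at some $e$. The coefficient $v(U+\mathbb Re)$ then lies in $U$, and $U$ is exact. Applying this to every pair shows that every $W$ is exact.

For $k=2$, if the TS-exact vectors have positive measure, then every $w$ is Platt-exact. The analytic function $b(w)$ vanishes on a set of positive measure, and hence everywhere. ∎

*Proof of Proposition 6.2.* Take $\Sigma=I$ and $x_0=0$. The law of $(w\cdot X,Y)$ for unit $w$ depends only on the angle $\phi$ between $w$ and $a$. We may thus place unit vectors $w,w'$ in one half-plane bounded by $\mathbb Ra$, at angles $\phi<\phi'\le\pi/2$. Then $a=\alpha w-\beta w'$ with $\alpha,\beta\ge0$.

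Fix a level in $(0,1)$. Since $s(w')\ge0$, a most powerful test of $P_-$ against $P_+$ based on $w'\cdot X$ is a randomized threshold test $\chi'$. Let $\chi$ be a threshold test based on $w\cdot X$ with the same level, and let $p$ lie on both threshold hyperplanes.

Where $\chi>\chi'$, we have $w\cdot(x-p)\ge0\ge w'\cdot(x-p)$, and so $a\cdot(x-p)\ge0$. The inequalities reverse where $\chi<\chi'$. Therefore
$$\int(\chi-\chi')\,dP_+=\int(\chi-\chi')\big(e^{2a\cdot x}-e^{2a\cdot p}\big)\,dP_-\ \ge\ 0 .$$
For two hypotheses, greater power at every level implies smaller Bayes risk in every decision problem (Blackwell, 1953). The refinement error is the Bayes risk given the score, which proves the first claim.

For centered and balanced data, one minus twice the error rate is a positive multiple of $\int\operatorname{sign}(w\cdot x)e^{a\cdot x}d\nu$. A planar projection of $\nu$ is a mixture of uniform laws on circles, and is not concentrated at $0$. On a circle of radius $r>0$, the derivative of the integral in $\phi$ is a positive multiple of $-\sinh(|a|r\sin\phi)$. This is negative for $0<\phi<\pi$. The integral vanishes at $\phi=\pi/2$ by symmetry. Since $a_w=2|a|\cos\phi$, the second claim follows. ∎

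*Proof of Corollary 6.3.* By overlap, $Y\,w\cdot X$ takes both signs. For the logloss, $s\mapsto\operatorname{Risk}(sw)$ is therefore continuous and coercive, and the infimum in (1) is attained. So (1) is an equality exactly when $w$ is TS-exact.

By Proposition 6.1, this happens either on a null set or for every $w$. The first case is alternative 1. In the second case, Theorem 4.4(a) and Proposition 6.2 give alternative 2. The two alternatives exclude each other by Proposition 4.2. ∎
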